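# The Price of Exactness: A Sharp Width Threshold for Quantized Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

According to the Strong Lottery Ticket Hypothesis (SLTH), a large random network can be pruned into any sufficiently small target. When weights lie on a grid of step $\delta$, pruning can even reproduce the target exactly. We ask what the last step, from an error of one grid unit to no error, costs. For precision high relative to the dimension, we determine the width at which a random two-layer ReLU network contains every $d\times d$ quantized layer, including the leading constant. For error $\epsilon\ge\delta/3$ the threshold is $2d\log_2(d/\epsilon)$. For zero error it can be twice as large, and it depends on the divisors of $1/\delta$. It is $4d\log_2(1/\delta)$ when $1/\delta$ is a power of two, and it is larger by $2d\log_2 d$ when $1/\delta$ is prime. The main tool is the exact failure exponent of the Random Subset Sum Problem (RSSP): $n$ samples fail to cover an interval at relative resolution $1/N$ with probability $N2^{-n+o(n)}$.

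## 1 Introduction

Pruning and quantization are two standard ways of making neural networks smaller. The theory of the SLTH measures the power of pruning by asking how wide a random network must be to contain every target of a given size. Since Pensia et al. (2020), its main tool has been the RSSP, through which each target weight is written as a subset sum of random weights.

Kumar and Natale (2026) treat continuous and quantized weights together. For a grid of step $\delta$ and a tolerance of $\Delta$ grid units, their overparameterization factor is a constant times $\log\frac{1/\delta+1}{\Delta+1}$. Exact representation is the end point $\Delta=0$, and the logarithm changes by just one bit between $\Delta=1$ and $\Delta=0$. This suggests a question.

*Once a random network is wide enough to match every target to within one grid unit, is it essentially wide enough to match every target exactly?*

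Bounds with unspecified constants cannot decide this. Neither can counting masks, which turns out to underestimate the exact threshold by a factor of at least eight.

| Paper | Approximate | Exact | Sharp RSSP exponent | Sharp width constant |
|---|:-:|:-:|:-:|:-:|
| Pensia et al. (2020) | ✓ | ✗ | ✗ | ✗ |
| Kumar and Natale (2025) | ✗ | ✓ | ✗ | ✗ |
| Kumar and Natale (2026) | ✓ | ✓ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

*Table 1: Comparison with the closest work. Our sharp constant concerns one layer, in the parameter ranges of Theorem 3.*

**Our contributions.** We answer the question in the negative by locating the threshold across the whole transition from approximate to exact representation. Throughout, $\log$ has base two.

**Theorem (Informal version of Theorem 3).** *A random two-layer network of precision $\delta$ can be pruned to within error $\epsilon\geq 0$ of every $d\times d$ layer of the same precision once its width passes*

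$$2d\,\log\frac{d}{\epsilon+q\delta^2},$$

*where $q$ is the largest divisor of $1/\delta$ that is at most about $d$. Below this width, almost every target is out of reach, whatever masks are used.*

Our results have four consequences.

1. For $d=\delta^{-o(1)}$, exact representation needs twice the width that error $\delta/3$ needs.
2. On dyadic grids, the optimal overparameterization factor for exact representation is $4\log(1/\delta)$. It does not grow with $d$ anywhere in the range $d\le\delta^{-1+c}$.
3. A prime grid of the same precision needs up to $3/2$ times the width of a dyadic one.
4. The best constant in Lueker's theorem, which underlies the continuous theory, is $2$.

**Paper organization.** Section 2 discusses earlier work. Section 3 determines the failure exponent of the discrete RSSP. Section 4 gives the width threshold and its special cases, and Section 5 concludes. Appendices A and B contain the remaining proofs in full.

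## 2 Related Work

The SLTH grew out of the experiments of Frankle and Carbin (2019) and Ramanujan et al. (2020). Malach et al. (2020) proved it with polynomial overparameterization, and Orseau et al. (2020) and Pensia et al. (2020) made the dependence on the error logarithmic. For one linear layer of bounded operator norm, Pensia et al. showed that width $O(d\log(d/\epsilon))$ suffices and, by counting masks, that $\Omega(d\log(1/\epsilon))$ is necessary. Our upper bound keeps their layout, in which each hidden neuron reads one input and is shared by all outputs. We change how neurons are assigned to inputs.

Diffenderfer and Kailkhura (2021) and Sreenivasan et al. (2022) studied binary random networks. Kumar and Natale (2025) obtained exact representation at general precision, together with an information-theoretic lower bound. Kumar and Natale (2026) added a tolerance and an exponentially small failure probability. All of these bounds hold up to constant factors. Ferré et al. (2026) proved lower bounds for neuron pruning by following ReLU breakpoints along lines, a device that we borrow in Lemma 7.

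**Random subset sums.** Karmarkar et al. (1986) and Borgs et al. (2001) found the typical optimum and the phase transition of number partitioning by Fourier and moment methods. Lueker (1998) showed that subset sums cover a whole interval except with exponentially small probability, and da Cunha et al. (2022) simplified the proof. Their bound and its discrete version (Kumar and Natale, 2026) have the form $2\exp(-(n-C\log N)^2/225n)$. To our knowledge, the true exponent was not known. Covering a finite abelian group is a related problem (Erdős and Rényi, 1965; Ma and Tang, 2026). The last step of our covering argument uses the observation of Erdős and Rényi that a fresh sample roughly squares the uncovered fraction.

## 3 The Failure Exponent of Discrete Random Subset Sum

Write $Q_M=\{-M,\dots,M\}$ and $Z_S=\sum_{i\in S}Z_i$.

**Definition 1.** Let $\Delta\ge0$ be an integer. Integers $Z_1,\dots,Z_n$ *$\Delta$-cover* $Q_R$ if for every $z\in Q_R$ there is $S\subseteq[n]$ with $|Z_S-z|\le\Delta$.

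**Theorem 1.** *For every $\eta>0$ there is $n_0$ such that the following holds for $n,M\ge n_0$ and $0\le\Delta<M$. Let $X_1,\dots,X_n$ be independent and uniform on $Q_M$, and put $N=\frac{M+1}{\Delta+1}$. Then*

$$\min\{1,\tfrac13N2^{-n}\}\le \mathbb P(X_1,\dots,X_n\text{ do not }\Delta\text{-cover }Q_M)\le N2^{-(1-\eta)n}.$$

**Remark 1.** Cut $[-1,1]$ into $2M+1$ equal intervals and map them in order to the points of $Q_M/M$. This moves each point by at most $1/M$. Letting $M\to\infty$ shows that, for $2^{-n}\le\epsilon\le1/2$, the subset sums of $n$ uniform samples from $[-1,1]$ fail to $\epsilon$-cover that interval with probability $\epsilon^{-1}2^{-n+o(n)}$. Hence success with probability $1-\epsilon$, as in Lueker's theorem, requires exactly $(2+o(1))\log(1/\epsilon)$ samples.

In a network, the samples are products of two grid values. Such products miss every prime above $M$, so they have no uniform component on their range. We therefore treat them directly. Let $\mathcal A_K$ be the set of odd integers in $(K/2,K]$.

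**Theorem 2.** *For every $\eta>0$ there is $n_0$ such that the following holds for $n,M\ge n_0$. Suppose either that $K=1$ and $\beta=1/2$, or that $n_0\le K\le\min\{M,2^{n^2}\}$ and $\beta=2/3$. Let $Z_i=a_ib_i$, with $a_i$ uniform on $\mathcal A_K$ and $b_i$ uniform on $Q_M$, all independent. Put $R=KM$. Then, for $0\le\Delta\le R$,*

$$\mathbb P(Z_1,\dots,Z_n\text{ do not }\Delta\text{-cover }Q_R)\le2^{\eta n}\Big(\frac R{\Delta+1}2^{-n}+\beta^n\Big).$$

The factor $2^{-n}$ comes from the classical fact that changing signs only translates the subset sums.

**Lemma 1 (A random origin).** *Let $Y_1,\dots,Y_n$ be independent and symmetric, and condition on their absolute values. The list of their $2^n$ subset sums is the list of subset sums of $|Y_1|,\dots,|Y_n|$, translated so that a uniformly random member lies at zero. In particular, for every integer $F\ge0$,*

$$\mathbb P\big(\#\{S:Y_S<0\}\le F\big)\ge\min\{1,(F+1)2^{-n}\}.$$

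*Proof.* Attach independent uniform signs to the $|Y_i|$, including those equal to zero. The set $S_0$ of negative signs is uniform, and

$$Y_S=\sum_{i\in S\triangle S_0}|Y_i|-\sum_{i\in S_0}|Y_i|.$$

The stated event occurs whenever $S_0$ is among the first $F+1$ subsets in increasing order of sum. ∎

*Proof of Theorem 1.* The upper bound is Theorem 2 with $K=1$. For the lower bound, covering $-M,\dots,-\Delta-1$ requires at least $u=\lceil\frac{M-\Delta}{2\Delta+1}\rceil\geq 1$ negative subset sums. We have $M+1\le u(2\Delta+1)+\Delta+1\le3u(\Delta+1)$. Apply Lemma 1 with $F=u-1$. ∎

*Proof sketch for Theorem 2.* By Lemma 1, many subsets have sum near zero, except with about the claimed probability. A large family of subsets shatters a large set of indices, and this forces the sums to cover an inverse-polynomial fraction of $Q_R$. A small block of samples with good Fourier decay then leaves only a tiny fraction uncovered. A few fresh samples remove what remains. Appendix A gives the full proof.

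## 4 Quantization and the Width Threshold

Let $M$ be a positive integer, $\delta=1/M$ and $S_\delta=\delta Q_M$. Write $\sigma(x)=\max\{0,x\}$, and let $\|\cdot\|$ be the Euclidean norm. The random network of width $m$ is

$$g(\mathbf x)=\mathbf V\sigma(\mathbf U\mathbf x),\qquad \mathbf U=\delta\mathbf A,\quad \mathbf V=\delta\mathbf B,$$

where $\mathbf A\in Q_M^{m\times d}$ and $\mathbf B\in Q_M^{d\times m}$ have independent uniform entries. A pruning $\hat g$ sets arbitrary entries of either matrix to zero.

**Definition 2.** The network $g$ *$\epsilon$-contains* a matrix $\mathbf W$ if some pruning satisfies

$$\sup_{\|\mathbf x\|\le1}\|\hat g(\mathbf x)-\mathbf W\mathbf x\|\le\epsilon.\tag{1}$$

Let $D(x)$ be the largest divisor of $M$ not exceeding $\max\{1,x\}$, and put

$$\Lambda(q)=\log\frac d{\epsilon+q\delta^2}.$$

"With high probability" means with probability tending to one.

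**Theorem 3.** *Fix $c,\eta\in(0,1)$. Let $M,d\to\infty$, subject to one of the following conditions:*

- **(E)** $\epsilon=0$ *and* $d\le M^{1-c}$;
- **(A)** $0\le\epsilon\le M^{-c}$ *and* $d\le(\epsilon+\delta)^{-1/11}$.

*Put $q_-=D(dM^{-\eta})$ and $q_+=D(dM^{\eta})$.*

1. *If $m\ge(2+\eta)d\Lambda(q_-)$, then with high probability $g$ $\epsilon$-contains every $\mathbf W\in S_\delta^{d\times d}$.*
2. *If $m\le(2-\eta)d\Lambda(q_+)$, and $\mathbf W$ is uniform on $S_\delta^{d\times d}$ and independent of $g$, then with high probability $g$ does not $\epsilon$-contain $\mathbf W$.*

The two bounds agree to leading order unless $D$ jumps by a power of $M$ near $d$.

**Remark 2.** Part 2 allows arbitrary masks in both layers, chosen with knowledge of $\mathbf W$. For $\epsilon=0$, counting masks gives only $m\ge\frac12d\log(2M+1)$.

**Remark 3.** As in the layer lemma of Kumar and Natale (2026), the targets are all matrices over $S_\delta$. Part 2 makes no claim about the subclass with operator norm at most one. For $\epsilon=0$ and fixed $\ell$, applying part 1 to each layer represents every $\ell$-layer quantized ReLU network of width $d$ inside a random network of depth $2\ell$.

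The lower bound starts from a single weight.

**Lemma 2 (Missing a weight).** *Let $1\le n\le M/4$, $0\le\epsilon<1/4$, $q\geq1$ and $\lambda=\epsilon+q\delta^2$. Fix at most $n$ integers $a_k\in[M]$ with $\gcd(a_k,M)\le q$. Let $w$ and the $b_k$ be independent and uniform on $Q_M$, and put $Z_k=a_kb_k$. Say that $w$ is hit if $|Mw-Z_S|\le\epsilon M^2$ for some $S$. Then*

$$\mathbb P(w\text{ is hit})\le2^{n+1}\lambda+\epsilon+\delta,\tag{2}$$

$$\mathbb P(w\text{ is not hit})\ge\frac1{10}\min\Big\{1,\frac1{240\,n2^n\lambda}\Big\}.\tag{3}$$

*Proof.* **Step 1: One subset.** Fix $k$ and an integer $z$, and put $u=\gcd(a_k,M)$. The condition $|z+a_kb-Mw|\le\epsilon M^2$ leaves at most $2\epsilon M^2/u+1$ values for $a_kb-Mw$. Each value determines $b$ modulo $M/u$, so it arises from at most $3u$ pairs $(b,w)\in Q_M^2$. Thus at most $6M^2\lambda$ pairs satisfy the condition.

It follows that a nonempty subset hits $w$ with probability at most $2\lambda$. The empty subset does so with probability at most $\epsilon+\delta$. This proves (2).

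**Step 2: Coarse information.** Split $[M]$ into $4n$ intervals of nearly equal size. Together with their negatives and $\{0\}$, they partition $Q_M$ into cells. Let $\tilde b_k$ be the midpoint of the cell of $b_k$, and put $\tilde Z_k=a_k\tilde b_k$. Then $|Z_S-\tilde Z_S|\le M^2/8$ for every $S$.

Take $F=\lfloor1/(240n\lambda)\rfloor$. By Lemma 1, with probability at least $\min\{1,(F+1)2^{-n}\}$, at most $F$ subsets have $\tilde Z_S<0$. Condition on cells for which this holds.

**Step 3: Fine information.** A subset that hits some $w\le-M/2$ has $\tilde Z_S<0$. Each such subset contains an index $k$ with $\tilde b_k\ne0$, and $b_k$ is still uniform on at least $M/(8n)$ values. By Step 1, the subset hits $w$ with conditional probability at most $24n\lambda$. Since $\mathbb P(w\le-M/2)\ge1/5$, the conditional probability of a miss is at least $1/5-24n\lambda F\ge1/10$. ∎

*Proof sketch for Theorem 3.* Give each input $j$ two groups of $n$ neurons, computing multiples of $\sigma(x_j)$ and of $\sigma(-x_j)$. A neuron can choose among $d$ incoming weights, so it can usually keep one divisible by $q$ when $q\ll d$. Its paths then have resolution $q\delta^2$. By Theorem 2, a group fails for one output with probability about $2^{-n}/(\epsilon+q\delta^2)$. Serving all $d$ outputs therefore takes $n\approx\Lambda(q)$.

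Conversely, a linear target forces the ReLU breakpoints to cancel. We show that this forces any successful pruning to have essentially the same layout. Lemma 2 then rules out smaller groups, however they are chosen. Appendix B gives the full proof.

### 4.1 Special Cases

Call $m^*$ the *threshold* if, for every fixed $\eta>0$, the conclusion of part 1 holds above $(1+\eta)m^*$ and that of part 2 holds below $(1-\eta)m^*$.

**Corollary 1.** *As $d\to\infty$, the thresholds are as follows.*

| Weights | Error | Range | Threshold |
|---|---|---|---|
| $M$ a power of two | $0$ | (E) | $4d\log M$ |
| $M$ prime | $0$ | (E) | $4d\log M+2d\log d$ |
| any $M$ | $\epsilon\ge\delta/3$ | (A) | $2d\log(d/\epsilon)$ |
| uniform on $[-1,1]$, targets in $[-1,1]^{d\times d}$ | $\epsilon>0$ | $d\le\epsilon^{-1/12}$ | $2d\log(d/\epsilon)$ |

*Proof.* In the first row, $dM^{-\eta}/2\le q_-\le q_+\le dM^\eta$. In the second, $q_\pm=1$ for $\eta<c$. In the third, $q_\pm\delta^2\le\delta\le3\epsilon$.

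For the last row we may assume $m=O(d\log(1/\epsilon))$. Discretize as in Remark 1, with $M=\lceil\epsilon^{-3}\rceil$. This changes the left side of (1) by at most $(2m+1)d\delta\le\epsilon/2$. Apply the third row with errors $\epsilon/2$ and $2\epsilon$. ∎

In the first row two effects cancel. Serving $d$ outputs costs each group $\log d$ neurons, and choosing among $d$ inputs saves $\log d$ neurons. A prime grid incurs the cost and offers no saving.

## 5 Conclusion

Exact representation is separated from grid-level approximation by a factor of up to two in width. The transition takes place at errors below one grid unit and ends at $q\delta^2$, a scale set by the divisors of the grid size. We have not determined the leading constant outside (E) and (A), in particular for $d\ge1/\delta$, where neurons reading several inputs may become useful. Sharp constants for deep or spectrally normalized targets also remain open.

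## References

- C. Borgs, J. Chayes, B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Algorithms* 19.
- A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, L. Viennot (2022). Revisiting the random subset sum problem. arXiv:2204.13929.
- J. Diffenderfer, B. Kailkhura (2021). Multi-prize lottery ticket hypothesis. *ICLR*.
- P. Erdős, A. Rényi (1965). Probabilistic methods in group theory. *J. Analyse Math.* 14.
- D. Ferré, F. Giroire, F. Mallmann-Trenn, E. Natale (2026). Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.
- J. Frankle, M. Carbin (2019). The lottery ticket hypothesis. *ICLR*.
- N. Karmarkar, R. Karp, G. Lueker, A. Odlyzko (1986). Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23.
- A. Kumar, E. Natale (2025). Quantization vs pruning: insights from the strong lottery ticket hypothesis. arXiv:2508.11020.
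- A. Kumar, E. Natale (2026). A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.
- G. Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms* 12.
- J. Ma, Q. Tang (2026). An Erdős problem on random subset sums in finite abelian groups. arXiv:2602.05768.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir (2020). Proving the lottery ticket hypothesis: pruning is all you need. *ICML*.
- L. Orseau, M. Hutter, O. Rivasplata (2020). Logarithmic pruning is all you need. *NeurIPS*.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos (2020). Optimal lottery tickets via SubsetSum. *NeurIPS*.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi, M. Rastegari (2020). What's hidden in a randomly weighted neural network? *CVPR*.
- N. Sauer (1972). On the density of families of sets. *J. Combin. Theory A* 13.
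- K. Sreenivasan, S. Rajput, J. Sohn, D. Papailiopoulos (2022). Finding nearly everything within random binary networks. *AISTATS*.

## Appendix A: RSSP Results

We prove Theorem 2. Asymptotic notation refers to $n_0\to\infty$ and is uniform in the other parameters. Fix a small constant $\xi>0$, to be chosen in terms of $\eta$, and put

$$\Delta_0=\lfloor\Delta/3\rfloor,\qquad N_0=\frac R{\Delta_0+1},\qquad r=\lfloor\xi^2n\rfloor,\qquad L=\lceil(\log n)^2\rceil,$$

$$\gamma=n^{-1/10},\qquad t_0=\frac{\sqrt\gamma}R,\qquad t_1=\min\Big\{\frac12,\frac{2^n}{\Delta_0+1}\Big\}.$$

We have $1/2\le N_0\le3R/(\Delta+1)$. We may assume $N_0\le2^n$, since otherwise the theorem is trivial.

Let $Z=ab$ denote one sample, $e(x)=e^{2\pi ix}$, and $\|x\|_{\mathbb T}$ the distance from $x$ to the nearest integer. Put $\rho(t)=\mathbb P(\|tZ\|_{\mathbb T}\le2\gamma)$.

**Lemma 3 (One sample).**

1. *We have $\sum_z\mathbb P(Z=z)^2\le n^3/R$. Hence $\mathbb P(Z\in E)\le(n^3|E|/R)^{1/2}$ for every finite $E\subset\mathbb Z$.*
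2. *If $\|t\|_{\mathbb T}\ge t_0$, then $\rho(t)\le\beta+o(1)$.*
3. *Outside a subset of $[0,1]$ of measure at most $n^4/R$, we have $\rho(t)=O(\gamma)$.*

*Proof.* (1) Given $a,a'\in\mathcal A_K$ with greatest common divisor $u$, the equation $ab=a'b'$ has at most $1+4Mu/K\le5Mu/K$ solutions in $Q_M^2$. It therefore holds with probability at most $5u/(4R)$. Since $|\mathcal A_K|\ge K/5$, we have $\mathbb P(v\mid a)\le5/v$. Thus $\mathbb Eu\le\sum_{v\le K}v(5/v)^2=O(n^2)$. The second assertion follows by Cauchy–Schwarz.

(2) First we show that $\mathbb P(\|sb\|_{\mathbb T}\le2\gamma)\le1/2+o(1)$ whenever $\|s\|_{\mathbb T}\ge\sqrt\gamma/(2M)$. We may take $s=\|s\|_{\mathbb T}$. If $s>4\gamma$, two consecutive values of $b$ cannot both satisfy the condition. If $s\le4\gamma$, the points $sb$ come within $2\gamma$ of at most $2sM+2$ integers, and each integer accounts for at most $8\gamma/s$ values of $b$. The probability is then at most $8\gamma+16\sqrt\gamma$.

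Call $a$ *resonant* if $\|ta\|_{\mathbb T}<\sqrt\gamma/(2M)$. In that case $|t-u/a|<t_0$ for some integer $u$, and so $u/a$ is not an integer. Since $2t_0<1/K^2$, all resonant $a$ give the same fraction. They are therefore multiples of its reduced denominator, which is odd and at least $3$. For $K=1$ there is no resonant value. Otherwise resonance has probability at most $1/3+o(1)$, and $\rho(t)\le\frac13+\frac23\cdot\frac12+o(1)$.

(3) Let $J=\lfloor1/(12\gamma)\rfloor$ and $\phi(t)=\mathbb Ee(tZ)$. If $\|x\|_{\mathbb T}\le2\gamma$, then $|J^{-1}\sum_{h=0}^{J-1}e(hx)|\ge1/2$. Squaring and taking expectations gives

$$\rho(t)\le\frac4J\sum_{|h|<J}|\phi(ht)|.$$

This is at most $12/J$ unless $|\phi(ht)|>1/J$ for some $0<h<J$. By Parseval's identity, (1) and Markov's inequality, the exceptional $t$ have measure at most $J^3n^3/R\le n^4/R$. ∎

For $I\subseteq[n]$, let $E_I$ be the set of points of $Q_R$ within $\Delta_0$ of some $Z_S$ with $S\subseteq I$.

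**Lemma 4 (Covering a polynomial fraction).** *For each fixed $I$,*

$$\mathbb P(|E_I|<R/n^5)\le N_02^{-|I|+o(n)}.$$

*Proof.* Put $s=\lceil2n/\log n\rceil$ and $F=\sum_{j<s}\binom nj=2^{o(n)}$. Let $\mathcal F=\{S\subseteq I:|Z_S|\le\Delta_0\}$.

Partition $\{0,\dots,nR\}$ into at most $nN_0+1$ cells, each of at most $\Delta_0+1$ consecutive integers. If $|\mathcal F|\le F$, the random origin of Lemma 1 lies in a cell holding at most $F$ members of the list. This has probability at most $(nN_0+1)F2^{-|I|}$.

If $|\mathcal F|>F$, the Sauer–Shelah lemma (Sauer, 1972) gives a set $T\subseteq I$ of size $s$, each of whose subsets has the form $S\cap T$ with $S\in\mathcal F$. Taking the singletons shows that $-Z_i\in E_{I\setminus T}$ for every $i\in T$. Moreover, $|E_I|<R/n^5$ implies $|E_{I\setminus T}|<R/n^5$.

For a fixed $T$, condition on the samples outside $T$. By Lemma 3(1), these two conclusions hold together with probability at most $n^{-s}$. The union bound over $T$ is at most $2^nn^{-s}\le2^{-n}$. ∎

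Put $r'=\lceil n^{7/10}\rceil$. Call a set $T$ of $r$ indices *mixing* if, for every $t\in[t_0,t_1]$, at least $r'$ indices $i\in T$ satisfy $\|tZ_i\|_{\mathbb T}>\gamma$.

**Lemma 5 (Mixing blocks).** *A fixed set of $r$ indices fails to be mixing with probability at most $\beta^r2^{o(n)}$.*

*Proof.* Suppose the condition fails at $t$. Choose an interval of length $\gamma/R$ in $[t_0,t_1]$ that contains $t$. At each of its points $t'$, at least $r-r'$ samples satisfy $\|t'Z_i\|_{\mathbb T}\le2\gamma$. By Fubini's theorem, Markov's inequality and Lemma 3, the failure probability is at most

$$\frac R\gamma\binom r{r'}\int_{t_0}^{t_1}\rho(t)^{r-r'}dt\le2^{o(n)}\Big(n^4(\beta+o(1))^{r-r'}+Rt_1\,(O(\gamma))^{r-r'}\Big).$$

Since $Rt_1\le2^nN_0\le4^n$, the second term is $2^{-\Omega(n\log n)}$. ∎

**Lemma 6 (Covering almost everything).** *Let $T$ be mixing, and put $\mu=Z_T/2$. Let $E\subset\mathbb Z$ satisfy $|E|\ge R/n^5$ and $|x+\mu|\le2R$ for all $x\in E$. Then all but at most $e^{-\sqrt n}R$ points of $Q_{LR}$ are within $\Delta_0$ of some $x+Z_S$, with $x\in E$ and $S\subseteq T$.*

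*Proof.* Let $\nu$ be the law of $Z_S+Y$, where $S\subseteq T$ and $Y\in Q_{\Delta_0}$ are uniform and independent. Fourier inversion gives

$$\nu(y)=\int_{-1/2}^{1/2}\psi(t)\,e(t(\mu-y))\,dt,\qquad\psi(t)=\mathbb E[\cos(2\pi tY)]\prod_{i\in T}\cos(\pi tZ_i).$$

Write $\nu=\nu_0+\nu_1$, where $\nu_0$ is the integral over $|t|\le t_0$.

For $t_0\le|t|\le t_1$, mixing and the inequality $|\cos\pi x|\le e^{-2\|x\|_{\mathbb T}^2}$ give $|\psi(t)|\le e^{-2\sqrt n}$. For $t_1<|t|\le1/2$, the first factor of $\psi$ has modulus at most $1/(2|t|(2\Delta_0+1))\le2^{-n}$. By Parseval's identity,

$$\sum_z|(\mathbf 1_E*\nu_1)(z)|^2\le e^{-4\sqrt n}|E|.\tag{4}$$

Now let $|y-\mu|\le(L+2)R$. Since $\psi$ is even, $\nu_0(y)$ is the integral of $\psi(t)\cos(2\pi t(\mu-y))$. This integrand is nonnegative for $|t|\le t_0$, because $L\sqrt\gamma=o(1)$. It is at least $1/2$ for $|t|\le1/(nR)$. Hence $\nu_0(y)\ge1/(nR)$.

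At an uncovered $z\in Q_{LR}$ we have $(\mathbf 1_E*\nu)(z)=0$, and therefore $|(\mathbf 1_E*\nu_1)(z)|\ge|E|/(nR)$. By (4), there are at most $n^2R^2e^{-4\sqrt n}/|E|\le e^{-\sqrt n}R$ such points. ∎

*Proof of Theorem 2.* **Step 1: Three likely events.** Set aside the last $r$ samples. We require the following of the first $n-r$.

- Some set of $r$ indices is mixing. By Lemma 5 applied to disjoint blocks, this fails with probability at most $\beta^{n-2r}2^{o(n)}$.
- At least $2\xi n$ samples are $\ge\xi R$, and at least $2\xi n$ are $\le-\xi R$. Since $\mathbb P(Z\ge\xi R)\ge1/2-2\xi$, this fails with probability at most $2\binom n{\le2\xi n}(1/2+2\xi)^{(1-3\xi)n}$.
- Every $I\subseteq[n-r]$ with $|I|\ge(1-3\xi)n$ has $|E_I|\ge R/n^5$. By Lemma 4, this fails with probability at most $\binom n{\le3\xi n}N_02^{-(1-3\xi)n+o(n)}$.

For small enough $\xi$, these bounds sum to at most $2^{\eta n/2}(N_02^{-n}+\beta^n)$. Assume that all three events hold.

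**Step 2: Centering.** Take a mixing $T$, and put $\mu=Z_T/2$, so that $|\mu|\le\xi^2nR/2$. Add to $\mu$ samples from $[n-r]\setminus T$ that have the opposite sign and modulus at least $\xi R$. Stop on first entering $[-R,R]$. This gives a set $T'$ with $|T'|\le\xi n$ and $|\mu+Z_{T'}|\le R$.

Put $I=[n-r]\setminus(T\cup T')$, and apply Lemma 6 to $E=E_I+Z_{T'}$. Call an integer a *hole* if it is farther than $2\Delta_0$ from all subset sums of the samples revealed so far. Then $Q_{LR}$ has at most $e^{-\sqrt n}R$ holes.

**Step 3: Removing the holes.** Reveal the last $r$ samples in order. Put $h_j=\exp(-(5/4)^j\sqrt n)$. At stage $j$, starting from $j=0$, the set $H$ of holes in $Q_{(L-j)R}$ has size at most $h_jR$.

A point $z\in Q_{(L-j-1)R}$ remains a hole after a new sample $Z$ only if both $z$ and $z-Z$ lie in $H$. By Lemma 3(1), the expected number of such points is at most $n^{3/2}h_j^{3/2}R$. By Markov's inequality, the sample takes us to stage $j+1$ except with conditional probability at most $n^{3/2}h_j^{1/4}\le e^{-\sqrt n/5}$. If it does not, we stay at stage $j$.

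Failing to reach stage $L-2$ requires at least $r/2$ unsuccessful samples. This has probability at most $2^re^{-r\sqrt n/10}\le2^{-n}$. At stage $L-2$, the set $Q_{2R}$ has fewer than $2^{-n}R\le\Delta_0+1$ holes. Every $z\in Q_R$ is then within $\Delta_0$ of a point that is not a hole, and so within $3\Delta_0\le\Delta$ of a subset sum. ∎

## Appendix B: SLTH Results

Under (E) or (A), every divisor $q$ of $M$ satisfies

$$\Lambda(q)=\Theta(\log M),\qquad 2\log d\le\Lambda(q)\le3\log M.$$

A *slot* is one of the $2d$ pairs $(j,\pm)$, consisting of an input and a sign.

### B.1 The upper bound

*Proof of Theorem 3, part 1.* Put

$$q=q_-,\qquad K=M/q,\qquad R=KM,\qquad \theta=\epsilon R,\qquad n=\lceil(1+\eta/4)\Lambda(q)\rceil.$$

Then $K\to\infty$, $q\delta^2=1/R$ and $2^{\Lambda(q)}=dR/(\theta+1)$.

**Step 1: Good blocks.** An *item* is a uniformly random $(a,b_1,\dots,b_d)\in\mathcal A_K\times Q_M^d$, and a *block* consists of $n$ independent items. Let $\Delta_i$ be the least $\Delta$ for which the block's $n$ products $ab_i$ $\Delta$-cover $Q_R$. Put $u=\lfloor\theta/n^2\rfloor$, and call the block *good* if $\sum_i\Delta_i\le u$.

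Apply Markov's inequality to $\sum_i\min\{\Delta_i,u+1\}$, and then Theorem 2. Since $u+1\ge(\theta+1)/(2n^2)$ and $\sum_{x=0}^u\frac1{x+1}=O(n)$,

$$\mathbb P(\text{not good})\le\frac d{u+1}\sum_{x=0}^u\mathbb P(\Delta_1>x)\le2^{o(n)}\big(2^{\Lambda(q)-n}+d(2/3)^n\big)\le2^{-c_1n}.$$

Here $c_1>0$ is a constant, and the last inequality uses $d\le2^{n/2}$.

**Step 2: Assigning neurons.** Neuron $k$ is *eligible* for $(j,\pm)$ if $\pm A_{kj}\in q\mathcal A_K$. This has probability $p\ge1/(15q)$. Imagine an unlimited supply of neurons, and examine them in order. Assign each to the first unfinished slot for which it is eligible, and discard it if there is none. An assigned neuron supplies the item $(|A_{kj}|/q,B_{1k},\dots,B_{dk})$. Each slot groups its items into successive blocks and finishes at its first good block.

Given the past and the neuron's eligibility pattern, its item is uniform. We may therefore generate the slots' item sequences in advance, independently of each other and of the eligibility patterns. By Step 1, with high probability the slots need $(2+o(1))dn$ items in total. Also, with high probability no slot needs more than $Cn$ items, for a constant $C$. Condition on such sequences.

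When $v$ slots are unfinished, a neuron is discarded with probability at most $(1-p)^v\le1/(1+vp)$. The expected number discarded before the next assignment is thus at most $1/(vp)$. When $x$ items are still needed, $v\ge\lceil x/(Cn)\rceil$. The expected total number discarded is therefore at most

$$\frac{Cn}p\sum_{v=1}^{2d}\frac1v=O(nq\log d)=o(nd),$$

because $q=1$ or $q\le dM^{-\eta}$. With high probability, all slots finish within $(2+o(1))dn\le m$ neurons.

**Step 3: Pruning.** Keep only the good block of each slot. For a neuron in slot $(j,\pm)$, keep only its incoming weight from $j$. Its available contribution to output $i$ is $ab_i\,\sigma(\pm x_j)/R$.

Given $\mathbf W$, choose for each output $i$ and slot $s=(j,\pm)$ a subset whose sum is nearest to the integer $\pm RW_{ij}\in Q_R$. Prune the outgoing weights accordingly. Then

$$\hat g(\mathbf x)-\mathbf W\mathbf x=\mathbf E\begin{pmatrix}\sigma(\mathbf x)\\ \sigma(-\mathbf x)\end{pmatrix},\qquad|E_{is}|\le\Delta_{is}/R,$$

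where $\Delta_{is}$ is the value of $\Delta_i$ for the good block of slot $s$. If $u=0$, then $\mathbf E=0$ and we are done.

**Step 4: Bounding the error.** Suppose $u\ge1$. Every column of $(\Delta_{is})$ has sum at most $u\le\theta$. For fixed $i$, the variables $\Delta_{is}/u\in[0,1]$ are independent. By symmetry among the outputs, each has mean at most $1/d$. Hence

$$\mathbb E\exp\Big(\sum_s\Delta_{is}/u\Big)\le(1+2/d)^{2d}\le e^4.$$

Except with probability $de^{4-n^2}$, every row sum is therefore at most $n^2u\le\theta$. This event does not depend on $\mathbf W$. On it, all absolute row and column sums of $\mathbf E$ are at most $\epsilon$, so its operator norm is at most $\epsilon$. The vector it multiplies has norm $\|\mathbf x\|$, which proves (1). ∎

### B.2 The lower bound

For a given pruning, call a pair $(i,j)$ *mixed* if some hidden neuron retains nonzero weights to output $i$, from input $j$, and from another input.

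**Lemma 7 (The layout is forced).** *Suppose $m\le6d\log M$. With high probability, every pruning that satisfies (1) for some matrix has no mixed pairs under (A), and has $O(m)$ mixed pairs under (E).*

*Proof.* **Case (A).** Put $\zeta=\epsilon+\delta$ and $\tau=2\zeta^{1/5}$. Then $md\tau=o(1)$, because $md=O(\zeta^{-2/11}\log(1/\zeta))$.

A weight has modulus below $\tau$ with probability $O(\tau)$. Consider a $2\times2$ minor of $\mathbf U$, and condition on all its entries but one. If the entry diagonally opposite the free one has modulus at least $\tau$, the minor has modulus below $\tau^3$ with probability $O(\tau^2)$. By a union bound, with high probability all weights have modulus at least $\tau$, and all these minors have modulus at least $\tau^3$.

Suppose neuron $k$ retains its weights to $i$ and from $j\ne j'$, where $|U_{kj}|\ge|U_{kj'}|$. Along the line $\mathbf x(t)=t\mathbf e_j+\mathbf e_{j'}$, it has a breakpoint at $t_*=-U_{kj'}/U_{kj}\in[-1,1]$. The breakpoint of any other neuron $k'$ is at $0$ or at $-U_{k'j'}/U_{k'j}$. In both cases it is at distance at least $\tau^3$ from $t_*$.

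The second difference of $\hat g_i(\mathbf x(t))$ at $t_*$, with step $\tau^3$, therefore has modulus

$$|V_{ik}U_{kj}|\tau^3\ge\tau^5=32\zeta.$$

By (1) and homogeneity, this function is within $3\epsilon$ of an affine function for $|t|\le2$. Its second difference is thus at most $12\epsilon$ in modulus, a contradiction.

**Case (E).** Now $m,d\le M^{1-c/2}$. Put $r=\lceil10/c\rceil$. Two properties hold with high probability.

*(a) No $r\times2$ or $2\times r$ submatrix of $\mathbf A$ with nonzero entries has rank one.* The rows of a rank-one $r\times2$ integer matrix are integer multiples of a primitive vector. At most $8h$ such vectors have largest absolute coordinate $h$. So at most $\sum_h8h(2M/h)^r=O(M^r)$ of these matrices have all entries in $Q_M\setminus\{0\}$. The union bound is $O(M^{(1-c/2)(r+2)-r})=o(1)$.

*(b) For every input $j$ and every set $I$ of fewer than $r$ neurons with $A_{kj}\ne0$, fewer than $r^2$ outputs $i$ admit a nonempty $S\subseteq I$ with $\sum_{k\in S}|A_{kj}|B_{ik}=0$.* Given $\mathbf A$, each output does so independently, with probability at most $2^r/M$. The union bound is $M^{r+1}(2^rd/M)^{r^2}=o(1)$.

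Let $\hat{\mathbf A}$ and $\hat{\mathbf B}$ be the pruned matrices, and let $\hat{\mathbf A}_k$ be row $k$. Since $\hat g$ is linear, its even part vanishes:

$$\sum_k\hat B_{ik}|\hat{\mathbf A}_k\mathbf x|=0\qquad\text{for all }i\text{ and }\mathbf x.$$

Group the nonzero rows of $\hat{\mathbf A}$ into classes of proportional rows. Functions $|\mathbf p\cdot\mathbf x|$ with pairwise nonproportional $\mathbf p$ are linearly independent, because at a generic point of one hyperplane $\mathbf p^\perp$ all the others are smooth. Hence, for each class $I$, each $j$ in its support and each $i$,

$$\sum_{k\in I}\hat B_{ik}|A_{kj}|=0.$$

A class that creates a mixed pair thus has at least two members, and its support has at least two elements. By (a), both numbers are below $r$. By (b), the class has nonzero weights to fewer than $r^2$ outputs. There are therefore at most $r^3m$ mixed pairs. ∎

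*Proof of Theorem 3, part 2.* Decreasing $\eta$ or increasing $m$ only strengthens the claim. We may thus assume $\eta\le1/10$ and $m=\lfloor(2-\eta)d\Lambda\rfloor$, where $q=q_+$ and $\Lambda=\Lambda(q)$. Put

$$\lambda=\epsilon+q\delta^2,\qquad n=\lfloor(1-\eta/4)\Lambda\rfloor,\qquad\omega=2^{\eta\Lambda/4}.$$

Then $\omega=M^{\Omega(1)}$ and $2^n\lambda\le d/\omega$.

**Step 1: Large divisors are rare.** Call input $j$ *ordinary* if every nonzero $A_{kj}$ satisfies $\gcd(A_{kj},M)\le q$. Every divisor of $M$ above $q$ exceeds $dM^\eta$, and $M$ has $M^{o(1)}$ divisors. The expected number of entries violating the condition is therefore at most $mM^{-\eta+o(1)}=o(d)$. With high probability, all but $o(d)$ inputs are ordinary.

**Step 2: Every small group misses.** Condition on $\mathbf A$. A *small group* consists of a slot $(j,\pm)$ with $j$ ordinary, and a set $I$ of at most $n$ neurons with $\pm A_{kj}>0$. There are at most $2d(em/n)^n=M^{O(\log d)}$ small groups.

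The group *misses* output $i$ if no subset sum of $(\delta^2|A_{kj}|B_{ik})_{k\in I}$ is within $\epsilon$ of $\pm W_{ij}$. For a fixed group these events are independent over $i$, and Lemma 2 applies to each. By passing to subsequences, we may treat two cases separately.

- *Suppose $d\le\sqrt\omega$.* By (2), each output is hit with probability $M^{-\Omega(1)}$. The probability that some small group misses no output is at most $M^{O(\log d)-\Omega(d)}=o(1)$. In this case (A) holds even if we started from (E), because $\sqrt\omega\le M^{3/80}$.
- *Suppose $d>\sqrt\omega$.* By (3), the expected number of misses is at least $\frac1{10}\min\{d,\omega/(240n)\}\ge\sqrt\omega/10$. By Chernoff's bound, every small group misses at least $\sqrt\omega/20$ outputs, except with probability $M^{O(\log d)}e^{-\sqrt\omega/80}=o(1)$.

**Step 3: Every successful pruning has a small group.** Suppose a pruning satisfies (1). Let $I_{j,\pm}$ be the set of neurons whose only nonzero retained incoming weight comes from $j$ and has sign $\pm$. These sets are disjoint. The number of them with more than $n$ members is at most

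$$\frac m{(1-\eta/4)\Lambda}\le2d(1-\eta/4).$$

So at least $\eta d/2$ slots have at most $n$ members. By Step 1, at least $\eta d/5$ ordinary inputs have such a slot. By Lemma 7 and averaging, one of these inputs, say $j$, belongs to only $O(m/d)=O(\log M)$ mixed pairs. If $d\le\sqrt\omega$, it belongs to none.

In both cases of Step 2, the small group $I_{j,\pm}$ of this input misses an output $i$ for which $(i,j)$ is not mixed. For that output,

$$\hat g_i(\pm\mathbf e_j)=\delta^2\sum_{k\in I_{j,\pm}}|A_{kj}|\hat B_{ik}.$$

The right side is one of the group's subset sums, so it differs from $\pm W_{ij}$ by more than $\epsilon$. This contradicts (1). ∎
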